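\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OP}{\mathrm{O}_{\mathbb P}}
\newcommand{\oP}{\mathrm{o}_{\mathbb P}}
\newcommand{\IN}{\tilde I_N^{(m)}}

\begin{document}
\title{Universal moment matching properties of normal distributions:\\ all orders and sharp constants}
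\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu showed that, among distributions with a differentiable density, first or second order moment matching is asymptotically never worse than plain Monte Carlo exactly when the distribution is normal. We prove this characterization for every order $m$, with no density assumed, and make it quantitative. For any non-degenerate distribution with $2m$ finite moments, we compute the largest factor by which matching of order $m$ can multiply the asymptotic variance. This factor is an eigenvalue built from a weighted Fisher information. It equals one only for normal distributions, and its excess over one controls the Fisher distance to normality. For normal distributions and orders one and two, we also replace the asymptotic variance formulae by bounds at a fixed sample size. They cover all square integrable integrands, with a sharp constant that does not depend on the dimension.
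\end{abstract}

\section{Introduction}

In a Monte Carlo computation of $\E[f(X)]$, the low order moments of $X$ are usually known. Moment matching uses them by moving the simulated points until their empirical moments are exact. The method goes back to Barraquand \cite{Bar95} and is common in derivatives pricing, because the adjustment does not depend on the integrand. However, it may increase the variance. Boyle, Broadie and Glasserman \cite{BBG97} observed that for large samples it acts as a control variate whose coefficient need not be optimal. See \cite{Gla04} for a textbook account.

A simulation library has to serve integrands that are not known in advance, so one wants a guarantee covering all of them. Liu \cite[Theorems 2.1 and 2.2]{Liu25} proved that, for matching of order one or two and for differentiable densities, such a guarantee holds asymptotically if and only if $X$ is normal. In the normal case he found the variance up to a factor $1+\mathrm O(N^{-1/2})$ that depends on the integrand and the dimension. We strengthen both directions. Theorem \ref{thm:char} gives the characterization at every order, without a density. Theorem \ref{thm:factor} determines the exact worst case for each distribution, normal or not. Theorem \ref{thm:stab} shows that the characterization is stable. Theorem \ref{thm:finite} gives a sharp finite sample form of the normal case.

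Several ingredients are due to others. Moving data as little as possible to satisfy moment conditions is the Wasserstein projection of \cite{BKM19} and the optimally-transported method of moments of \cite{SS25}. The linearized displacement in Lemma \ref{lem:disp} appears in \cite{SS25}; we prove the version we need because we require convergence of variances. That substituting an efficient estimator lowers an asymptotic variance is a principle of Pierce \cite{Pie82}. For $m=1$, the equality case of our eigenvalue formula is the classical equality case of the Cram\'er--Rao inequality. For general $m$ it is related to the study in \cite{BOZ13} of diffusion operators that preserve polynomials of every degree. The finite sample proof identifies the matched sample with a projection of a randomly rotated simplex, a point set used for integration in \cite{GM98}. It then uses an eigenvalue computation of the kind made for Kac's model in \cite{CCL03}, and a density comparison following \cite{DF87}.

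We now fix notation. Let $X$ be a random vector in $\R^n$ with mean $\mu$ and covariance matrix $\Sigma$, and let $X(1),X(2),\dots$ be independent copies. Write $\|f\|^2=\E[f(X)^2]$, and let $L^2$ be the corresponding space. Let $\cP_m$ be the space of polynomials of degree at most $m$, where $m\ge1$. Unless stated otherwise, we assume that
\begin{equation}\label{eq:A}
\E(|X|^{2m})<\infty,\qquad \mathbb P(q(X)=0)<1\quad\text{for all non-zero } q\in\cP_m .
\end{equation}
The second condition holds whenever $X$ has a density. Let $Q$ be the orthogonal projection of $L^2$ onto $\cP_m$, and put
\[
R_m(f)=\|f-Qf\|^2=\min_{q\in\cP_m}\E[(f-q)(X)^2]\le\Var[f(X)].
\]
This is the variance left by the optimal polynomial control variate of degree $m$.

\begin{defn}\label{def:mm}
A configuration $y=(y_1,\dots,y_N)\in(\R^n)^N$ is \emph{matched} if $N^{-1}\sum_kq(y_k)=\E[q(X)]$ for all $q\in\cP_m$. Let $(\tilde X^{(m)}(k))_{k\le N}$ be a matched configuration minimizing $\sum_k|y_k-X(k)|^2$, with ties broken in any measurable way. The \emph{moment matching estimator of order $m$} is
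\[
\IN=\frac1N\sum_{k=1}^Nf(\tilde X^{(m)}(k)).
\]
\end{defn}

The matched configurations form a closed set, which is non-empty for large $N$ by Lemma \ref{lem:disp}. The definition contains both schemes of \cite{Liu25}. Let $\bar X$ and $\bar\Sigma$ be the sample mean and the sample covariance with divisor $N$. For $m=1$ the minimizer is $X(k)-\bar X+\mu$. For $m=2$ and non-singular $\bar\Sigma$, it is
\begin{equation}\label{eq:T}
\tilde X^{(2)}(k)=\mu+T(X(k)-\bar X),
\end{equation}
where $T$ is the unique symmetric positive definite solution of $T\bar\Sigma T=\Sigma$. Indeed, on matched configurations the cost differs by a constant from $\sum_k|T^{-1/2}(y_k-\mu-T(X(k)-\bar X))|^2$. The matrix $\Sigma^{1/2}\bar\Sigma^{-1/2}$ used in \cite{Liu25} becomes the symmetric positive definite matrix $\Sigma^{1/4}\bar\Sigma^{-1/2}\Sigma^{1/4}$ in the coordinates $\Sigma^{-1/4}x$. Hence that scheme is \eqref{eq:T} applied to $\Sigma^{-1/4}X$, and all our results cover it.

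\begin{defn}\label{def:K}
The \emph{variance inflation factor} $K_m=K_m(X)$ is the infimum of the constants $K$ such that
\begin{equation}\label{eq:K}
\limsup_{N\to\infty}N\,\Var(\IN)\le K\,\Var[f(X)]
\end{equation}
for all $f\in C_c^\infty(\R^n)$, with $\inf\emptyset=\infty$. We say that $X$ has the \emph{asymptotic universal moment matching property of order $m$} if $K_m\le1$.
\end{defn}

\begin{rem}
In \cite{Liu25} the test functions are supported in the interior of the support of $X$, and for $m=1$ a strict reduction is required for some $f$. We do not need strictness. For densities continuous on $\R^n$, the smaller class of test functions defines the same property (Proposition \ref{prop:weak}). For discontinuous densities it admits non-normal solutions (Example \ref{ex:trunc}).
\end{rem}

\section{Main results}

The results below are proved in Sections \ref{sec:all} and \ref{sec:finite}, except for Proposition \ref{prop:weak}, which is proved in Appendix 2. Let $\cF$ be the class of bounded Lipschitz functions that are almost surely differentiable at $X$. It contains $C_c^\infty(\R^n)$, and it contains all bounded Lipschitz functions if $X$ has a density.

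\begin{thm}\label{thm:char}
Let $m\ge1$ be arbitrary.

(i) If $X$ is normal, then $K_m=1$, and $\lim_{N}N\,\Var(\IN)=R_m(f)$ for all $f\in\cF$.

(ii) If $X$ satisfies \eqref{eq:A} and has the asymptotic universal moment matching property of order $m$, then $X$ is normal.
\end{thm}

This is the equality case of a formula for $K_m$. Put
\[
\cH=\{q\in\cP_m:\E[q(X)]=0\},\qquad \cE(f,g)=\E[\nabla f(X)\cdot\nabla g(X)].
\]
Applying \eqref{eq:A} to partial derivatives shows that $\cE$ is an inner product on $\cH$. Let $h=(h_1,\dots,h_D)^\T$ be an $\cE$-orthonormal basis of $\cH$. The matrix $C=\E[h(X)h(X)^\T]$ is positive definite. If $X$ has a density $p$ in the Sobolev space $W^{1,1}(\R^n)$, define
\[
s=-\nabla p/p\quad\text{on }\{p>0\},\qquad Lq=s\cdot\nabla q-\Delta q .
\]

\begin{thm}\label{thm:factor}
Suppose that $X$ satisfies \eqref{eq:A}.

(i) $K_m$ is finite if and only if $X$ has a density $p\in W^{1,1}(\R^n)$ with
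\begin{equation}\label{eq:fisher}
\E\big[(1+|X|)^{2m-2}|s(X)|^2\big]<\infty .
\end{equation}

(ii) In that case, with $J=\E[Lh(X)\,Lh(X)^\T]$,
\begin{equation}\label{eq:factor}
K_m=\lambda_{\max}(CJ)=\max_{q\in\cH\setminus\{0\}}\frac{\|Lq\|^2}{\|QLq\|^2}\ge1,
\end{equation}
and for every $f\in\cF$,
\begin{equation}\label{eq:sandwich}
R_m(f)\le\lim_{N\to\infty}N\,\Var(\IN)\le K_mR_m(f).
\end{equation}
\end{thm}

\begin{rem}
For $m=1$ we may take $h(x)=x-\mu$. Then $K_1=\lambda_{\max}(\Sigma J)$, where $J$ is the usual Fisher information matrix for location. For discrete, uniform and exponential distributions satisfying \eqref{eq:A}, part (i) shows that the possible loss is unbounded.
\end{rem}

The next theorem says that a small worst case loss forces $X$ to be nearly normal. Let $\mathrm{KL}(X)$ be the relative entropy of $X$ with respect to the normal distribution with the same mean and covariance, and let
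\[
\cI(X)=\E\big|\Sigma^{1/2}s(X)-\Sigma^{-1/2}(X-\mu)\big|^2
\]
be the standardized Fisher distance. Let $B$ be such that the moment matrix $(\E X^{\alpha+\beta})_{|\alpha|,|\beta|\le m}$ has its eigenvalues in $[B^{-1},B]$. Such a $B$ exists by \eqref{eq:A}.

\begin{thm}\label{thm:stab}
There is a constant $c=c(n,m,B)$ such that, whenever $K_m<\infty$,
\[
2\,\mathrm{KL}(X)\le\cI(X)\le c\,(K_m-1).
\]
For $m=1$ one can take $c=n$.
\end{thm}

The linear rate in the bound on $\cI(X)$ is optimal at every order (Example \ref{ex:gamma}). For the two classical schemes and normal $X$, no limit in $N$ is needed. Put
\[
a_{1,N}=\frac1{N-1},\qquad a_{2,N}=\frac{3N-1}{(N-1)^2}.
\]

\begin{thm}\label{thm:finite}
Let $X$ be normal, $m\in\{1,2\}$ and $N\ge n+2$. For every Borel function $f$ with $\E[f(\tilde X^{(m)}(1))^2]<\infty$,
\begin{equation}\label{eq:finite}
\Var(\IN)=\frac{A_N}{N}\min_{q\in\cP_m}\E\big[(f-q)(\tilde X^{(m)}(1))^2\big],\qquad|A_N-1|\le a_{m,N}.
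\end{equation}
The constant $a_{m,N}$ is sharp: for $f\in\cP_{m+1}$, the identity holds with $A_N=1+a_{m,N}$.
\end{thm}

The minimum in \eqref{eq:finite} refers to the law of a matched point. Passing to the law of $X$ costs at most the factor
\[
b_{1,N}=\Big(\frac N{N-1}\Big)^{n/2},\qquad b_{2,N}=\Big(\frac{N-1}{N-n-3}\Big)^{1/2}.
\]

\begin{cor}\label{cor:L2}
Let $X$ be normal, $m\in\{1,2\}$ and $N\ge n+4$. For every $f\in L^2$,
\begin{equation}\label{eq:uniform}
N\,\Var(\IN)\le(1+a_{m,N})\,b_{m,N}\,R_m(f).
\end{equation}
Moreover, $N\,\Var(\IN)\to R_m(f)$ for every $f\in L^2$, and the error is $\mathrm O(N^{-1})$ if $f$ is bounded.
\end{cor}

Thus the guarantee is uniform in the integrand, and the rate $N^{-1/2}$ in \cite[Theorems 2.1 and 2.2]{Liu25} improves to $N^{-1}$. The limit also holds without the condition $\E[(1+|X|)^{4m}f(X)^2]<\infty$ of \cite[Propositions 2.1 and 2.2]{Liu25}.

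Finally, the hypotheses of Theorem \ref{thm:char}(ii) can be relaxed so that it contains the converse statements of \cite{Liu25} as they are formulated there.

\begin{prop}\label{prop:weak}
Assume \eqref{eq:A}, except that for $m\le2$ its moment condition is weakened to $\E(|X|^m)<\infty$.

(i) If $m\le2$ and $K_m<\infty$, then $\E(|X|^{2m})<\infty$.

(ii) If $X$ has a density $p$ that is continuous on $\R^n$, and \eqref{eq:K} holds with $K=1$ for all $f\in C_c^\infty(\{p>0\})$, then $X$ is normal.
\end{prop}

\section{Proof of main results: moment matching of arbitrary order}\label{sec:all}

We use the usual symbols $\OP$ and $\oP$ for orders in probability. On $(\R^n)^N$ put $\langle y,y'\rangle_N=N^{-1}\sum_ky_k\cdot y'_k$, with norm $\|\cdot\|_N$. Let $\partial h$ be the $D\times n$ Jacobian matrix of $h$, so that $\E[\partial h(X)\partial h(X)^\T]=I$. Define
\[
\bar h=\frac1N\sum_{k=1}^Nh(X(k)),\qquad z_k=\tilde X^{(m)}(k)-X(k),\qquad z^0_k=-\partial h(X(k))^\T\bar h .
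\]
Note that $N\,\E|\bar h|^2=\mathrm{tr}\,C$. The following description of the displacement $z$ is proved in Appendix 1.

\begin{lem}\label{lem:disp}
Matched configurations exist for all large $N$. There are a constant $c$ and events $\cG_N$ with $N\,\mathbb P(\cG_N^c)\to0$ such that
\[
\min(1,\|z\|_N)\le c|\bar h|+1_{\cG_N^c},\qquad\|z-z^0\|_N=\oP(N^{-1/2}).
\]
\end{lem}

Let $\Pi f=\sum_j\cE(f,h_j)h_j$. This is the polynomial in $\cH$ whose gradient is closest to $\nabla f$ in $L^2$. Moment matching uses it as a control variate.

\begin{lem}\label{lem:var}
For every $f\in\cF$, $\lim_NN\,\Var(\IN)=\Var[(f-\Pi f)(X)]$.
\end{lem}

\begin{proof}
Let $I_N=N^{-1}\sum_kf(X(k))$ and $\beta=\E[\partial h(X)\nabla f(X)]$, so that $\Pi f=\beta^\T h$. Since $f$ is Lipschitz, Lemma \ref{lem:disp} gives
\[
\IN=\frac1N\sum_kf(X(k)+z_k^0)+\oP(N^{-1/2}).
\]
At points where $f$ is differentiable, put
\[
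\omega_\eta(x)=\sup_{0<|a|\le\eta}|a|^{-1}\big|f(x-\partial h(x)^\T a)-f(x)+a^\T\partial h(x)\nabla f(x)\big| .
\]
This is at most $2\,\mathrm{Lip}(f)|\partial h(x)|$ and tends to zero with $\eta$. Hence $\E[\omega_\eta(X)]\to0$ as $\eta\to0$. On the event $|\bar h|\le\eta$,
\[
\Big|\frac1N\sum_kf(X(k)+z_k^0)-I_N+\bar h^\T\frac1N\sum_k\partial h(X(k))\nabla f(X(k))\Big|\le\frac{|\bar h|}N\sum_k\omega_\eta(X(k)).
\]
Apply the law of large numbers and then let $\eta\to0$. This shows that
\[
\xi_N=\sqrt N\,\big(\IN-I_N+\beta^\T\bar h\big)\to0\quad\text{in probability.}
\]

As $f$ is bounded and Lipschitz, $|\IN-I_N|\le c\min(1,\|z\|_N)$. Lemma \ref{lem:disp} therefore gives $\xi_N^2\le c\,(N|\bar h|^2+N1_{\cG_N^c})$. By the central limit theorem, the non-negative variables $N|\bar h|^2$ converge in law to a variable with the same mean $\mathrm{tr}\,C$, so they are uniformly integrable. Also $N1_{\cG_N^c}\to0$ in mean. Thus $\E(\xi_N^2)\to0$. Since $I_N-\beta^\T\bar h$ is the plain sample mean of $f-\Pi f$, the lemma follows.
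\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
If $X$ has a density $p\in W^{1,1}$, then $\nabla p=0$ almost everywhere on $\{p=0\}$. So for locally Lipschitz $f$ and $q\in\cP_m$ we have $\mathrm{div}(fp\nabla q)=(\nabla f\cdot\nabla q-fLq)\,p$. An integrable vector field with integrable divergence has divergence of integral zero. Hence
\begin{equation}\label{eq:ibp}
\cE(f,q)=\E[f(X)Lq(X)]
\end{equation}
for $f\in C_c^\infty$. If \eqref{eq:fisher} holds, then $Lq\in L^2$, and \eqref{eq:ibp} holds for all $f\in\cF\cup\cP_m$.

Suppose first that $K_m<\infty$. By Lemma \ref{lem:var} and the triangle inequality, $\|\Pi f\|\le(1+K_m^{1/2})\|f\|$ for $f\in C_c^\infty$. Since $C$ is positive definite, the coefficients $\cE(f,h_j)$ of $\Pi f$ are bounded by a multiple of $\|f\|$. By the Riesz representation theorem, each $q\in\cP_m$ has an $S_q\in L^2$ with
\[
\cE(f,q)=\E[f(X)S_q(X)],\qquad f\in C_c^\infty .
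\]
Taking $q=x_i$ gives $|\E[\partial_if(X)]|\le\|S_{x_i}\|\sup|f|$. By Lemma \ref{lem:compact} below, $X$ has a density $p$. The same identity then reads $\partial_ip=-S_{x_i}p$ in the sense of distributions. So $p\in W^{1,1}$ and $s_i=S_{x_i}\in L^2$. By \eqref{eq:ibp}, $Lq=S_q$ almost surely, and thus $s\cdot\nabla q\in L^2$ for all $q\in\cP_m$.

This is \eqref{eq:fisher} if $m=1$. For $m\ge2$ and $i\ne j$, the choices $q=x_j^m$ and $q=x_j^{m-1}x_i$ give
\[
x_j^{m-1}s_j\in L^2,\qquad x_j^{m-1}s_i+(m-1)x_j^{m-2}x_is_j\in L^2 .
\]
On the set where $|x_j|=\max_l|x_l|$, we have $|x_j^{m-2}x_is_j|\le|x_j^{m-1}s_j|$. So $|x|^{m-1}|s|$ is square integrable on that set. Summing over $j$ proves \eqref{eq:fisher}.

Conversely, assume \eqref{eq:fisher}. We prove (ii), which also completes (i). By \eqref{eq:ibp}, $\E[Lh]=0$ and $\E[Lh\,h^\T]=I$. Therefore $QLh=C^{-1}h$. The components of
\[
r=Lh-C^{-1}h
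\]
are orthogonal to $\cP_m$, and $\E[rr^\T]=J-C^{-1}$. For $f\in\cF$, \eqref{eq:ibp} gives $\Pi f=\E[fLh]^\T h$, and this formula extends $\Pi$ continuously to $L^2$.

Write $f\in L^2$ as $f=\E[f]+a^\T h+g$, where $g=f-Qf$. Then $\E[fLh]=a+\E[gr]$, so $f-\Pi f=\E[f]+g-\E[gr]^\T h$. Consequently
\begin{equation}\label{eq:split}
\Var[f-\Pi f]=\|g\|^2+\big|\E[g\,C^{1/2}r]\big|^2,\qquad\Var[f]=\|g\|^2+a^\T Ca .
\end{equation}
The orthogonal complement of $\cP_m$ is non-trivial, because $X$ has a density, and it contains the components of $r$. Hence
\[
\sup_{g\perp\cP_m,\ \|g\|=1}\big|\E[g\,C^{1/2}r]\big|^2=\max_{|u|=1}\|u^\T C^{1/2}r\|^2=\lambda_{\max}(C^{1/2}JC^{1/2})-1 .
\]
By \eqref{eq:split}, the best constant in $\Var[f-\Pi f]\le K\,\Var[f]$ on $L^2$ is $\lambda_{\max}(CJ)$. Since $C_c^\infty$ is dense in $L^2$, Lemma \ref{lem:var} identifies this constant with $K_m$. For $q=a^\T h$ we have $\|Lq\|^2=a^\T Ja$ and $\|QLq\|^2=a^\T C^{-1}a$, which gives the second expression in \eqref{eq:factor}. Finally, \eqref{eq:sandwich} follows from \eqref{eq:split}, since $\|g\|^2=R_m(f)$.
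\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
The inequality $2\,\mathrm{KL}\le\cI$ is the Gaussian logarithmic Sobolev inequality \cite{Gro75} for the law of $\Sigma^{-1/2}(X-\mu)$. By \eqref{eq:ibp}, $\E[s]=0$ and $\E[s\,(X-\mu)^\T]=I$. So $\Sigma^{-1}(x-\mu)$ is the componentwise projection of $s$ onto $\cP_1$. For $m=1$ this gives $\cI=\mathrm{tr}(\Sigma J)-n\le n(K_1-1)$.

Let $m\ge2$ and $\epsilon=(K_m-1)^{1/2}$. In this proof $c$ denotes constants depending only on $n,m,B$. Since $\lambda_{\max}(\Sigma)\le B$, it suffices to show that
\begin{equation}\label{eq:goal}
\min_{q\in\cP_1}\|s_i-q\|\le c\epsilon,\qquad i=1,\dots,n .
\end{equation}
Let $|q|_*$ be the Euclidean norm of the coefficients of a polynomial $q$. On $\cP_m$ it agrees with $\|q\|$ up to a factor $B^{1/2}$. For $q,w\in\cP_m$, \eqref{eq:ibp} gives $|\E[wLq]|=|\cE(w,q)|\le c\|w\|\,|q|_*$. Together with \eqref{eq:factor}, this yields
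\begin{equation}\label{eq:almost}
\|QLq\|\le c|q|_*,\qquad\|(I-Q)Lq\|\le\epsilon\|QLq\|\le c\epsilon|q|_* .
\end{equation}
As $s_i=Lx_i$, we get $\|s_i\|\le c(1+\epsilon)$. This proves \eqref{eq:goal} when $\epsilon\ge1$.

Suppose that $\epsilon<1$, so that $\|s_i\|\le c$ for all $i$. By \eqref{eq:almost}, $s_i$ is close to the polynomial $Qs_i$, whose degree may be as large as $m$. To lower the degree, we also apply \eqref{eq:almost} to
\[
u=L(x_i^m/m)=x_i^{m-1}s_i-(m-1)x_i^{m-2}.
\]
Consider the polynomial
\[
w=x_i^{m-1}Qs_i-(m-1)x_i^{m-2}-Qu\in\cP_{2m-1}.
\]
Almost surely $w=(I-Q)u-x_i^{m-1}(I-Q)s_i$. By \eqref{eq:almost} and the Cauchy--Schwarz inequality, $\E|w(X)|\le c\epsilon$. Lemma \ref{lem:compact} applies with $b=c$, and gives $|w|_*\le c\epsilon$. The part of $w$ of degree greater than $m$ is exactly $x_i^{m-1}$ times the part of $Qs_i$ of degree at least two. The latter therefore has coefficient norm, and hence $L^2$ norm, at most $c\epsilon$. Combined with $\|s_i-Qs_i\|\le c\epsilon$, this proves \eqref{eq:goal}.
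\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
(i) Here $s(x)=\Sigma^{-1}(x-\mu)$, so \eqref{eq:fisher} holds and $L$ maps $\cP_m$ into itself. Hence $K_m=1$ by \eqref{eq:factor}, and \eqref{eq:sandwich} gives the limit.

(ii) By Theorem \ref{thm:factor}, $K_m\le1$ forces $K_m=1$. Theorem \ref{thm:stab} then gives $\mathrm{KL}(X)=0$.
\end{proof}

\begin{example}\label{ex:gamma}
Let $X$ have the gamma density proportional to $x^{\alpha-1}e^{-x}$ on $(0,\infty)$. By Theorem \ref{thm:factor}(i), $K_m=\infty$ for $\alpha\le2$. For $\alpha>2$ we claim that
\begin{equation}\label{eq:gamma}
K_m=1+\frac{m+1}{\alpha-2}.
\end{equation}
Here $s=1-(\alpha-1)/x$ and $L(x^{j+1}/(j+1))=x^j-(\alpha+j-1)x^{j-1}$. So $L\cH$ is spanned by $s$ and the centered polynomials of degree less than $m$.

The Laguerre polynomials $\Lambda_k$ of parameter $\alpha-1$ form an orthogonal basis of $L^2$. They satisfy $\Lambda_0=1$, $\Lambda_k'=-\sum_{j<k}\Lambda_j$ and $\|\Lambda_k\|^2=1/t_k$, where $t_k=k!\,\Gamma(\alpha)/\Gamma(\alpha+k)$. Thus $\E[s\Lambda_k]=\E[\Lambda_k']=-1$ for $k\ge1$, and the component of $s$ along $\Lambda_k$ has squared norm $t_k$. The ratio in \eqref{eq:factor} is largest when the components of degree less than $m$ are removed from $s$. Hence $K_m=t_m^{-1}\sum_{k\ge m}t_k$. Summing the identity
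\[
(\alpha-2)t_k=(\alpha+k-1)t_k-(\alpha+k)t_{k+1},
\]
and using $kt_k\to0$, we obtain \eqref{eq:gamma}.

For these distributions, each additional matched moment makes the worst case worse. Also $\cI=K_1-1=2(K_m-1)/(m+1)$. Standardizing $X$ changes neither $\cI$ nor $K_m$, and keeps $B$ bounded as $\alpha\to\infty$. So the linear rate in Theorem \ref{thm:stab} cannot be improved.
\end{example}

\begin{example}\label{ex:trunc}
Let $X$ be standard normal conditioned on $[-1,1]$, and let $m=1$. For $f\in C_c^\infty((-1,1))$ we have $\E[f'(X)]=\E[Xf(X)]$. By Lemma \ref{lem:var},
\[
\lim_NN\,\Var(\tilde I_N^{(1)})=\Var[f(X)]-(2-\Var(X))\,\E[Xf(X)]^2\le\Var[f(X)],
\]
with strict inequality for some $f$. Nevertheless $K_1=\infty$, because the density jumps. So continuity cannot be dropped from Proposition \ref{prop:weak}(ii).
\end{example}

It remains to prove the lemma that was used twice above.

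\begin{lem}\label{lem:compact}
Let $\mathcal M_b$ be the set of probability measures $\nu$ on $\R^n$ such that $\int|x|^2d\nu\le b$ and $|\int\partial_if\,d\nu|\le b\sup|f|$ for all $i$ and all $f\in C_c^\infty$. Every $\nu\in\mathcal M_b$ has a density. For each $k$ there is $c=c(n,k,b)$ such that $|w|_*\le c\int|w|\,d\nu$ for all $w\in\cP_k$ and $\nu\in\mathcal M_b$.
\end{lem}

\begin{proof}
Integration along a segment gives $|\int(f(x+y)-f(x))\,\nu(dx)|\le b\sqrt n\,|y|\sup|f|$. So $\nu$ is the limit in total variation of its mollifications, and therefore has a density. The set $\mathcal M_b$ is tight and weakly closed. If the second claim failed, there would be $\nu_j\to\nu$ weakly in $\mathcal M_b$ and $w_j\to w$ in $\cP_k$, with $|w|_*=1$ and $\int|w_j|\,d\nu_j\to0$. Then $\int\chi|w|\,d\nu=0$ for every continuous $\chi\ge0$ of compact support. This is impossible, since the zero set of $w$ has Lebesgue measure zero.
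\end{proof}

\section{Proof of main results: finite sample size}\label{sec:finite}

In this section $X$ is normal and $m\in\{1,2\}$. Put
\[
d=N-1,\qquad t=-1/d,\qquad Y(k)=\Sigma^{-1/2}(\tilde X^{(m)}(k)-\mu).
\]
We regard $f$ as a function of the standardized variable. By exchangeability,
\begin{equation}\label{eq:exch}
N\,\Var(\IN)=\Var[f(Y(1))]+d\,\mathrm{Cov}[f(Y(1)),f(Y(2))].
\end{equation}

We use two classical facts about spherical harmonics on $S^{d-1}$, $d\ge2$; see \cite[Chapter 2]{AH12}. First, the mean of a harmonic $F_j$ of degree $j$ over $\{v\in S^{d-1}:v\cdot u=t\}$ is $P_j(t)F_j(u)$, where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. Second,
\[
P_j(t)=\E(\zeta^j),\qquad\zeta=t+\mathrm i\sqrt{1-t^2}\,\theta,
\]
where $\theta$ is one coordinate of a uniform point of $S^{d-2}$.

\begin{lem}\label{lem:geg}
At $t=-1/d$ we have $P_1(t)=P_2(t)=-1/d$, and
\[
|P_j(t)|\le P_3(t)=\frac{3d+2}{d^3}\qquad\text{for all }j\ge3 .
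\]
\end{lem}

\begin{proof}
The variable $\theta$ is symmetric, with $\E\theta^2=1/(d-1)$ and $\E\theta^4=3/(d^2-1)$. Thus $(1-t^2)\E\theta^2=(d+1)/d^2$ and $(1-t^2)^2\E\theta^4=3(d^2-1)/d^4$. This gives $P_1(t)=t$ and
\[
P_2(t)=\frac1{d^2}-\frac{d+1}{d^2}=-\frac1d,\qquad P_3(t)=-\frac1{d^3}+\frac{3(d+1)}{d^3}=\frac{3d+2}{d^3}.
\]
Since $|\zeta|\le1$, for $j\ge4$ we get
\[
|P_j(t)|\le\E|\zeta|^4=\frac{1+2(d+1)+3(d^2-1)}{d^4}=\frac{3d+2}{d^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $m=1$. The vectors $\sqrt{N/d}\,Y(k)$, $k=1,2$, are jointly normal, each is standard, and their cross-covariance is $tI$. Let $F_j$ be the Hermite component of degree $j$ of $y\mapsto f(\sqrt{d/N}\,y)$, and let $e_j$ be its mean square under the standard normal law. By Mehler's formula, the covariance in \eqref{eq:exch} is $\sum_{j\ge1}t^je_j$. Hence
\[
N\,\Var(\tilde I_N^{(1)})=\sum_{j\ge2}(1+dt^j)\,e_j .
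\]
Here $|dt^j|\le dt^2=a_{1,N}$, and $\sum_{j\ge2}e_j$ is the minimum in \eqref{eq:finite}. For $f\in\cP_2$ only $j=2$ contributes.

Let $m=2$. Choose an $N\times d$ matrix $\Theta$ whose columns are an orthonormal basis of $(1,\dots,1)^\perp$. The rows of $\sqrt{N/d}\,\Theta$ are unit vectors $v_1,\dots,v_N\in\R^d$ with $v_k\cdot v_l=t$ for $k\ne l$. They are the vertices of a regular simplex. Let $Z$ be the $N\times n$ matrix with rows $\Sigma^{-1/2}(X(k)-\mu)$. Then $W=\Theta^\T Z$ has independent standard normal entries. The vectors $X(k)-\bar X$ are the rows of $\Theta W\Sigma^{1/2}$, and $\bar\Sigma=N^{-1}\Sigma^{1/2}W^\T W\Sigma^{1/2}$. By \eqref{eq:T}, the $Y(k)$ are the rows of $\sqrt N\,\Theta V$, where
\[
V=N^{-1/2}W\Sigma^{1/2}T\Sigma^{-1/2},\qquad V^\T V=I .
\]
The matrix $T$ depends only on $W^\T W$. So the law of $V$ is invariant under left multiplication by orthogonal matrices, and $V$ is distributed as the first $n$ columns of a Haar orthogonal $d\times d$ matrix $O$. Write $u=(u',u'')\in\R^n\times\R^{d-n}$. We have shown that $(Y(k))_k$ has the same law as $(\sqrt d\,U(k)')_k$, where $U(k)=O^\T v_k$.

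Expand $F(u)=f(\sqrt d\,u')$ into spherical harmonics $F_j$, with mean squares $e_j$. The point $U(1)$ is uniform on $S^{d-1}$. Given $U(1)=u$, the point $U(2)$ is uniform on $\{v\in S^{d-1}:v\cdot u=t\}$. By \eqref{eq:exch} and Lemma \ref{lem:geg},
\[
N\,\Var(\tilde I_N^{(2)})=\sum_{j\ge1}(1+dP_j(t))\,e_j=\sum_{j\ge3}(1+dP_j(t))\,e_j ,
\]
and $|dP_j(t)|\le dP_3(t)=a_{2,N}$ for $j\ge3$. For $f\in\cP_3$ only $j=3$ contributes.

It remains to identify $\sum_{j\ge3}e_j$ with the minimum in \eqref{eq:finite}. The sum $F_0+F_1+F_2$ is the best approximation of $F$ on the sphere by polynomials of degree at most two in $u$. Like $F$, it is invariant under orthogonal maps of $u''$. Averaging over these maps puts it in the form $q(u')+c|u''|^2$ with $q\in\cP_2$. Since $|u''|^2=1-|u'|^2$, it is a polynomial of degree at most two in $u'$ alone, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:L2}]
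Let $\nu$ be the law of $Y(1)$, let $\gamma$ be the standard normal law, and write $b=b_{m,N}$. Inequality \eqref{eq:uniform} follows from Theorem \ref{thm:finite} once we show that $\nu\le b\gamma$. For $m=1$ this is clear, since $\nu$ is centered normal with covariance $(d/N)I$. For $m=2$, put $\alpha=d/2$ and $\beta=(d-n-2)/2>0$. The marginal density of the uniform law on the sphere gives
\[
\frac{d\nu}{d\gamma}(y)=\frac{\Gamma(\alpha)}{\alpha^{n/2}\,\Gamma(\beta+1)}\Big(1-\frac x\alpha\Big)_+^{\beta}e^{x},\qquad x=\frac{|y|^2}2 .
\]
The maximum is at $x=\alpha-\beta$. It equals $G(\alpha)/G(\beta)$, where $G(x)=\Gamma(x+1)e^xx^{-x}$. By Binet's formula for $\log\Gamma$, the function $G(x)/\sqrt x$ is decreasing. So the maximum is at most $\sqrt{\alpha/\beta}=b$.

Next, $\int|y|^4d\nu$ equals $n(n+2)(d/N)^2$ for $m=1$ and $n(n+2)d/(d+2)$ for $m=2$, while $\int|y|^4d\gamma=n(n+2)$. From $|\nu-\gamma|\le(b\gamma-\nu)+(b-1)\gamma$ and $b=1+\mathrm O(N^{-1})$ we obtain
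\[
\int(1+|y|^4)\,d|\nu-\gamma|=\mathrm O(N^{-1}).
\]
Let $f$ be bounded and $g=f-Qf$, so that $|g|\le c(1+|y|^2)$. Then $\int g^2d\nu=R_m(f)+\mathrm O(N^{-1})$, and $\int gq\,d\nu=\mathrm O(N^{-1})$ for each $q\in\cP_m$. The Gram matrix of a basis of $\cP_m$ under $\nu$ converges to the one under $\gamma$. Hence the minimum in \eqref{eq:finite}, which is the same for $f$ and $g$, equals $R_m(f)+\mathrm O(N^{-1})$. This proves the claim for bounded $f$.

Finally, by \eqref{eq:uniform}, the seminorms $f\mapsto(N\,\Var(\IN))^{1/2}$ are bounded on $L^2$ uniformly in $N$. Their convergence to the seminorm $R_m(f)^{1/2}$ therefore extends from bounded functions to all of $L^2$.
\end{proof}

\section{Numerical results}

Table \ref{tab} evaluates the factor $(1+a_{m,N})b_{m,N}$ of \eqref{eq:uniform} at $N=10^4$. The entries come from the closed formulae, rounded upwards; no simulation is involved. For example, in dimension $100$ neither scheme can exceed the variance of plain Monte Carlo by more than $0.55\%$, whatever the square integrable integrand.

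\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & 1 & 3 & 100 & 1000 & 5000\\ \hline
$m=1$ & 1.0002 & 1.0003 & 1.0052 & 1.0514 & 1.2842\\ \hline
$m=2$ & 1.0005 & 1.0006 & 1.0055 & 1.0546 & 1.4150\\ \hline
\end{tabular}
\caption{Upper bounds on $N\,\Var(\IN)/R_m(f)$ for normal $X$ and $N=10^4$}\label{tab}
\end{table}

\section{Conclusions}

At every order, normal distributions are the only ones satisfying \eqref{eq:A} for which moment matching never increases the asymptotic variance (Theorem \ref{thm:char}). For any other distribution, the worst case loss is given by Theorem \ref{thm:factor}, and it is bounded below in terms of the distance to normality (Theorem \ref{thm:stab}). For the two classical schemes, the guarantee holds at finite sample size up to explicit factors (Theorem \ref{thm:finite} and Corollary \ref{cor:L2}). We have not obtained finite sample bounds for $m\ge3$. Nor do we know whether Proposition \ref{prop:weak}(i) extends to $m\ge3$, or whether the dependence on $B$ in Theorem \ref{thm:stab} can be removed when $K_m$ is close to one.

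\appendix
\section{Appendix 1}

\begin{proof}[Proof of Lemma \ref{lem:disp}]
Write $\mathbf X=(X(1),\dots,X(N))$ and $H(y)=N^{-1}\sum_kh(y_k)$. A configuration $y$ is matched exactly when $H(y)=0$, and $H(\mathbf X)=\bar h=\OP(N^{-1/2})$. Choose $\rho$ such that $\E[1_{|X|\le\rho}\,\partial h(X)\partial h(X)^\T]\succeq\frac34I$. Put
\[
S=\{k\le N:|X(k)|\le\rho\},\qquad M(y)=\frac1N\sum_{k\in S}\partial h(y_k)\partial h(y_k)^\T,\qquad\cG_N=\{M(\mathbf X)\succeq\tfrac12I\}.
\]
By Hoeffding's inequality for each entry, $\mathbb P(\cG_N^c)$ is exponentially small in $N$. Call $y$ \emph{admissible} if $|y_k-X(k)|\le\eta$ for all $k\in S$. By uniform continuity of $\partial h$ on a ball, we can fix a deterministic $\eta\in(0,1]$ such that, on $\cG_N$, every admissible $y$ has $M(y)\succeq\frac14I$.

\emph{Step 1: correction of a small moment error.} We claim that there is a constant $\delta>0$ with the following property. On $\cG_N$, every admissible $y$ with $|H(y)|\le\delta$ lies within $\|\cdot\|_N$-distance $4|H(y)|$ of a matched configuration.

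For $a\in\R^D$ put $w_k(a)=1_{k\in S}\,\partial h(y_k)^\T M(y)^{-1}a$. Then $\|w(a)\|_N^2=a^\T M(y)^{-1}a\le4|a|^2$ and $\max_k|w_k(a)|\le c|a|$. Only points in the ball of radius $\rho+1$ are moved. So Taylor's formula gives
\[
|H(y+w(a))-H(y)-a|\le c_1|a|^2,\qquad|a|\le1,
\]
with a constant $c_1\ge1$ depending only on $h$ and $\rho$. Take $\delta=1/(4c_1)$. The continuous map $a\mapsto a-H(y+w(a))$ then sends the ball $|a|\le2|H(y)|$ into itself. By Brouwer's theorem it has a fixed point $a$. The configuration $y+w(a)$ is matched, which proves the claim.

Take $y=\mathbf X$. The event $\cG_N\cap\{|\bar h|\le\delta\}$ has probability tending to one, so matched configurations exist for all large $N$. On this event, minimality gives $\|z\|_N\le4|\bar h|$. This proves the first inequality of the lemma with $c=4+1/\delta$. It also shows that $\|z\|_N=\OP(N^{-1/2})$.

\emph{Step 2: linearization of the constraint.} Put $\mathcal Aw=N^{-1}\sum_k\partial h(X(k))w_k$. For any random $w$ with $\|w\|_N=\OP(N^{-1/2})$, we have
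\begin{equation}\label{eq:lin}
H(\mathbf X+w)=\bar h+\mathcal Aw+\oP(N^{-1/2}).
\end{equation}
For $m=1$ there is no remainder. For $m\ge2$, note that $\max_k|w_k|\le\sqrt N\|w\|_N=\OP(1)$, and that $\max_k|X(k)|=\OP(N^{1/(2m)})$ by \eqref{eq:A}. So the Taylor remainder is at most
\[
c\Big(1+\max_k|X(k)|+\max_k|w_k|\Big)^{m-2}\|w\|_N^2=\OP(N^{-1/2-1/m}).
\]

\emph{Step 3: comparison of $z$ and $z^0$.} The matrix $\hat M=N^{-1}\sum_{k\le N}\partial h(X(k))\partial h(X(k))^\T$ converges almost surely to $I$. Hence
\[
\|z^0\|_N^2=\bar h^\T\hat M\bar h=|\bar h|^2+\oP(N^{-1}),\qquad\mathcal Az^0=-\hat M\bar h=-\bar h+\oP(N^{-1/2}).
\]
By \eqref{eq:lin}, $H(\mathbf X+z^0)=\oP(N^{-1/2})$. Since $\max_{k\in S}|z_k^0|\le c|\bar h|$, the configuration $\mathbf X+z^0$ is admissible with probability tending to one. Step 1 and minimality give $\|z\|_N\le\|z^0\|_N+\oP(N^{-1/2})$.

On the other hand, $H(\mathbf X+z)=0$, so \eqref{eq:lin} gives $\mathcal Az=-\bar h+\oP(N^{-1/2})$. Therefore $\langle z,z^0\rangle_N=-\bar h^\T\mathcal Az=|\bar h|^2+\oP(N^{-1})$. We conclude that
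\[
\|z-z^0\|_N^2=\|z\|_N^2-2\langle z,z^0\rangle_N+\|z^0\|_N^2\le\oP(N^{-1}).\qedhere
\]
\end{proof}

\section{Appendix 2}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Put $\Omega=\R^n$ in case (i) and $\Omega=\{p>0\}$ in case (ii). In both cases $\Var(\IN)=\mathrm O(N^{-1})$ for every $f\in C_c^\infty(\Omega)$. In Steps 1 and 2 we assume $m\le2$ and deduce that $\E(|X|^{2m})<\infty$. The space $\cH$, the inner product $\cE$ and the basis $h$ are still defined, because $2m-2\le m$.

\emph{Step 1.} We show that if $q\in\cH$ and $\cE(f,q)=0$ for all $f\in C_c^\infty(\Omega)$, then $q=0$. Let $\phi_\tau$ be the flow of the affine field $\nabla q$. Its Jacobian determinant is $e^{\kappa\tau}$, where $\kappa=\Delta q$ is constant. The derivative
\[
\frac d{d\tau}\E[f(\phi_\tau X)]=\cE(f\circ\phi_\tau,q)
\]
vanishes as long as $f\circ\phi_\tau$ is supported in $\Omega$. In case (i), it follows that the law of $X$ is invariant under the flow.

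In case (ii), it follows that $e^{\kappa\tau}p(\phi_\tau y)=p(y)$ for each $y\in\Omega$ and small $|\tau|$. So for every $x$, the continuous function $\tau\mapsto e^{\kappa\tau}p(\phi_\tau x)$ is locally constant wherever it is positive. It is therefore constant, and again the law of $X$ is invariant.

Now $q(\phi_1x)\ge q(x)$, with equality only if $\nabla q(x)=0$. Comparing the expectations of $\arctan q$ gives $\nabla q(X)=0$ almost surely. Hence $q=0$. Consequently there are $f_1,\dots,f_D\in C_c^\infty(\Omega)$ such that the functionals $\cE(f_i,\cdot)$ form a basis of the dual of $\cH$. Write $\mathbf f=(f_1,\dots,f_D)$.

\emph{Step 2.} When $\bar h$ is small, \eqref{eq:T} gives $\tilde X^{(m)}(k)=\Phi(\bar h,X(k))$, where
\[
\Phi(a,x)=\mu+T(a)(x-\mu(a)),\qquad\Phi(0,x)=x .
\]
Here $\mu(a)$ and $T(a)$ are the values of $\bar X$ and $T$ determined by $\bar h=a$, with $T=I$ if $m=1$. For $m=2$, the map $a\mapsto(\mu(a),T(a))$ is a local diffeomorphism into pairs of a vector and a symmetric matrix, since $\bar\Sigma=T^{-1}\Sigma T^{-1}$. For $m=1$, the map $a\mapsto\mu(a)$ is affine and invertible. In both cases the derivative of $\Phi$ in $a$ at $0$ maps $\R^D$ bijectively onto $\{\nabla q:q\in\cH\}$. Put
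\[
F(a)=\E[\mathbf f(\Phi(a,X))],\qquad F_N(a)=\frac1N\sum_k\mathbf f(\Phi(a,X(k))).
\]
As $\mathbf f$ has compact support, every derivative of $\mathbf f(\Phi(a,x))$ in $a$ is bounded, uniformly in $x$ and in $a$ near $0$. By Step 1, $\partial F(0)$ is invertible. So $|a-a'|\le c|F(a)-F(a')|$ on a small ball $U$ around $0$. Moreover $\E\|F_N-F\|^2_{W^{D,2}(U)}\le c/N$, and the Sobolev embedding gives $\sup_U|F_N-F|=\OP(N^{-1/2})$.

With probability tending to one, $\bar h\in U$, and then $F_N(\bar h)$ is the vector of moment matching estimators for $\mathbf f$. Let primes denote an independent run. The variance hypothesis and Chebyshev's inequality give $F(\bar h)-F(\bar h')=\OP(N^{-1/2})$. Hence $\sqrt N(\bar h-\bar h')$ is tight.

Let $\xi=h_j(X)-h_j(X')$, and let $\psi\ge0$ be its characteristic function. By tightness, there is $\tau>0$ with $\psi(\tau/\sqrt N)^N\ge1/2$ for all $N$. Thus $N\,\E[1-\cos(\tau\xi/\sqrt N)]\le\log2$, and Fatou's lemma gives $\E(\xi^2)<\infty$. So each $h_j(X)$ is square integrable, and $\E(|X|^{2m})<\infty$. This proves (i), and shows that \eqref{eq:A} holds in case (ii).

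\emph{Step 3.} We prove (ii), for arbitrary $m$. Let $f\in C_c^\infty(\Omega)$ satisfy $\E[fh]=0$. By Lemma \ref{lem:var} and the hypothesis,
\[
\Var[f]+\|\Pi f\|^2=\Var[f-\Pi f]\le\Var[f].
\]
So $\Pi f=0$, and in particular $\E[\partial_if(X)]=\cE(\Pi f,x_i)=0$. The functional $f\mapsto\E[\partial_if(X)]$ on $C_c^\infty(\Omega)$ thus vanishes on the common kernel of the functionals $f\mapsto\E[fh_j]$. It is therefore a linear combination of them. In other words, $\partial_ip=-q_ip$ on $\Omega$ in the sense of distributions, for some $q_i\in\cH$.

Since $p$ is continuous, it is $C^1$ on $\Omega$, and $\nabla\log p$ is bounded on bounded subsets of $\Omega$. So $p$ cannot tend to zero along a bounded segment in $\Omega$. This forces $\Omega=\R^n$. Then $K_m\le1$, and Theorem \ref{thm:char}(ii) shows that $X$ is normal.
\end{proof}

\end{document}
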